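# How Many Bits Does a Neighbour List Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In recent experiments, two-bit codes changed more than 99% of the neighbour lists produced by RobustPrune, yet kept most of their edges. We determine the size of this gap for the best possible code. The model is one selection call, without a degree cap, on $M$ independent isotropic Gaussian embeddings. Every vector is stored with $b$ bits per coordinate, and the dimension $D$ tends to infinity before $M$ does. For pruning parameter one and $b=\frac12\log_2(M\ln M)+\zeta$, the best probability of recovering the list, over all codes and decoders, tends to $\exp(-\kappa2^{-\zeta})$. The constant $\kappa\approx1.57$ comes from an explicit differential equation. The smallest attainable fraction of wrong edges has order $\min\{1,2^{-b}\sqrt{\ln M}\}$, so edges need exponentially fewer bits than the list. Both laws extend to pruning parameters $1+a/\sqrt D$. They show that, in this model, the edge bound of Xiao and Cao is nearly vacuous below the list threshold for every code. The lower bounds rest on an exact reduction of all codes to a single Gaussian channel acting on the Gram matrix.

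## 1 Introduction

A graph index links each vector to a short list of neighbours, chosen by a chain of distance comparisons. When the index is built from low-bit codes, some comparisons go wrong. Xiao and Cao (2026) prove that, under a shared candidate order, a list changes exactly when one replayed action changes. They then bound the loss of an edge by adding the risks of all actions up to it.

Their measurements leave two puzzles. With two-bit codes, 99.4 to 100% of the lists change. The edge bound exceeds one for about 90% of the edges, although only 21 to 34% are lost. Upper bounds cannot tell whether these numbers reflect a weak code, a weak analysis, or the selection rule itself. A better code might, for instance, steer its errors away from close calls, or make errors with a shared endpoint cancel.

We settle the matter for isotropic embeddings of high dimension. Three questions lead to the answer.

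1. **What can the best code reveal?** (Section 3) For a fixed number of vectors, it is exactly as useful as the Gram matrix with independent Gaussian noise on each entry (Theorem 1).
2. **When can a whole list be preserved?** (Section 4) For pruning parameter one, the threshold is $\frac12\log_2(M\ln M)$ bits per coordinate, and the success probability has an explicit limit across the threshold (Theorem 2).
3. **How many edges must be lost?** (Section 5) The optimal fraction becomes small after only $\frac12\log_2\ln M+O(1)$ bits. Agreement of all earlier actions, by contrast, costs as many bits as the whole list, up to a constant (Theorem 3).

*Contributions.*

- A limit law, with its exact constant, for the best probability of preserving a neighbour list. Ordinary selection on the scores of one code attains it.
- Matching upper and lower bounds on edge loss. They locate how far the edge bound of Xiao and Cao can be improved.
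- The optimal limiting risk of any finite decision problem on the Gram matrix of independently drawn, quantized isotropic vectors. The earlier exact result for this setting concerns squared error.

All results take $D\to\infty$ first, and we prove no rate for that limit. They do not cover anisotropic data or a binding degree cap.

## 2 Setting

In high dimension, a selection call becomes a greedy procedure on a random directed graph.

### 2.1 Selection and Codes

A target $X_t$ and candidates $X_1,\dots,X_M$ are independent normalized $\mathcal N(0,I_D)$ vectors, and $d$ is cosine distance. RobustPrune (Subramanya et al., 2019) scans the candidates by increasing distance to $t$. It keeps $c$ unless some kept $s$ has $d(t,c)\ge\alpha\,d(s,c)$. We use no degree cap and no backfill, and we treat the output $L$ as a set.

We take $\alpha=1+a/\sqrt D$ with $a\ge0$ fixed. The case $a=0$ is the HNSW rule (Malkov and Yashunin, 2020). A fixed $\alpha>1$ would prune nothing as $D\to\infty$.

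A *$b$-bit code* maps each vector separately to $\lfloor bD\rfloor$ bits. It may use a shared seed and private randomness, both independent of the data. A *decoder* sees the seed and all stored words, and has unlimited computation. Define
$$
P^*(M,b)=\lim_{D\to\infty}\sup\ \mathbb P(\widehat L=L),\qquad E^*(M,b)=\lim_{D\to\infty}\inf\ \mathbb E|\widehat L\triangle L|,
$$
where the optimization is over codes and decoders. Theorem 1 shows that the limits exist.

### 2.2 The Limiting Model

As $D\to\infty$, the numbers $Z^D_{ij}=\sqrt D\langle X_i,X_j\rangle$ converge jointly to independent standard normals $Z_{ij}$. Call $z_c=Z_{tc}$ the *height* of $c$, and put $w_{sc}=Z_{sc}-a$. Draw an *arc* $s\to c$ when
$$
z_c<\min\{z_s,w_{sc}\}.
$$
The *state* of the pair $\{s,c\}$ records which of $z_s,z_c,w_{sc}$ is smallest. Arcs point downward, so there is a unique set $L(Z)$ containing exactly the candidates that receive no arc from $L(Z)$. The true list equals $L(Z^D)$ with probability tending to one.

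Write $\varphi$, $\Phi$ and $\bar\Phi$ for the normal density, distribution function and upper tail. Define $z_*$ and the *list scale* $n$ by
$$
M\,\bar\Phi(z_*)\,\bar\Phi(z_*+a)=1,\qquad n=M\bar\Phi(z_*).
$$
The normal tail expansion gives $z_*\sim\sqrt{\ln M}$ and $n\sim\sqrt M\exp(\frac a2\sqrt{\ln M})$. For $a=0$, we have $n=\sqrt M$ exactly.

## 3 What Can the Best Code Reveal?

One correlation coefficient describes the best code for every decision at once.

Let $\rho_b^2$ be the least concave majorant of $(1-4^{-b})^2$ on $b\ge0$. It equals that function above $b_*\approx0.906$ and is linear below. Ordentlich and Polyanskiy (2024) showed that $1-\rho_b^2$ is the optimal normalized squared error for the inner product of two quantized Gaussian vectors. Put
$$
Y=\rho_bZ+\sqrt{1-\rho_b^2}\,N,
$$
where $N$ is an independent array of standard normals.

**Theorem 1 (Gaussian reduction).** *Fix $b>0$ and a number $m$ of independent uniform unit vectors. Let $\ell(z,o)$ be a bounded loss, with $o$ in a finite set, that is almost everywhere continuous in $z$. As $D\to\infty$, the infimum of $\mathbb E\,\ell(Z^D,\hat o)$ over $b$-bit codes and decoders converges to*
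$$
\mathbb E\min_o\mathbb E[\ell(Z,o)\mid Y].
$$
*One sequence of codes attains this limit for every loss. It has pairwise scores $\widehat Y^D_{ij}$ such that $(Z^D,\widehat Y^D)$ converges in law to $(Z,Y)$.*

Appendix A gives the proof. Its main step is that, after negligible extra information is revealed, the posterior of the Gram entries under an arbitrary code is asymptotically Gaussian with independent entries. Shaping or correlating the errors therefore gains nothing.

For example, the best limiting flip rate of a ranking comparison among three random vectors is $\arccos(\rho_b)/\pi$. This is 23.0% at one bit, 11.3% at two bits and 2.8% at four bits. The sign code flips 28.0%.

**Remark (Tight neighbourhoods).** Suppose $X_i=\sqrt{1-\lambda}\,U+\sqrt\lambda\,\omega_i$, where $\lambda\in(0,1]$ and the $\omega_i$ are independent uniform unit vectors orthogonal to a centre $U$. All distances are $\lambda$ times those of the $\omega_i$. Given $U$, any code is a code for the $\omega_i$ in dimension $D-1$. Every impossibility result below therefore holds for such clusters too.

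## 4 When Can a Whole List Be Preserved?

A list is recovered when a Poisson number of decisive close calls all come out right.

Let $y$ solve $y'(x)=e^{-xy(x)}$ with $y(0)=0$, and put
$$
\kappa=\sqrt{\frac8\pi}\int_0^\infty\Big(x\,y\,y'+\tfrac12x^2y'^2\Big)\,dx .
$$
Numerical integration gives $y(\infty)\approx1.14$ and $\kappa\approx1.57$.

**Theorem 2 (List threshold).** *Fix $a\ge0$ and $\zeta\in\mathbb R$, and let $b=\log_2(n\sqrt{\ln M})+\zeta$. In the model of Section 2, as $M\to\infty$,*
$$
\frac{\mathbb E|L(Z)|}{n}\to y(\infty),\qquad P^*(M,b)\to\exp(-\kappa2^{-\zeta}).
$$
*Running the selection on the scores of Theorem 1 attains the second limit.*

The proof is in Appendix C. After about $xn$ candidates have been scanned, about $y(x)n$ have been kept. The first term of $\kappa$ counts close pruning comparisons in which a candidate has just one possible blocker. The second counts pairs of otherwise unblocked candidates at almost the same height, where whichever is scanned first removes the other. All remaining changes of order leave the set unchanged.

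Since $P^*$ increases with $b$, it tends to zero when $\zeta\to-\infty$ and to one when $\zeta\to+\infty$. No fixed bit width preserves lists as $M$ grows.

## 5 How Many Edges Must Be Lost?

A wrong action changes only a bounded number of edges on average, so edges are far more stable than lists. Put
$$
q=\min\{1,\ 2^{-b}\sqrt{\ln M}\}.
$$

**Theorem 3 (Edges and prefixes).** *Fix $a\ge0$ and $\epsilon\in(0,1]$. There are $c,C>0$ such that the following hold in the model of Section 2, for all large $M$ and all $b>0$.*

*(a) We have $c\,nq\le E^*(M,b)\le C\,nq$. Running the selection on the scores of Theorem 1 attains the upper bound.*

*(b) Suppose the decoder is also told the exact candidate order. In the limit $D\to\infty$, no code lets it reproduce the actions on the $\lceil\epsilon n\rceil$ nearest candidates with probability above $e^{-cnq}$.*

The proof is in Appendix D.

The edge bound of Xiao and Cao is at least the probability that some action in the edge's prefix changes. All but a fraction $O(\epsilon)$ of the edges have a prefix longer than $\epsilon n$. By part (b), the bound for such a prefix is at least $1-e^{-cnq}$ on average over the data, whatever the code. It is nearly vacuous until $b$ is within a constant of the list threshold.

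By part (a), the optimal fraction of wrong edges has order $q$, with no access to the exact order. When $nq\le1$, the prefix bound can thus be improved by a factor of order $n$, the length of the list. No code or analysis can bring the fraction of wrong edges below order $q$.

## 6 Related Work

*Quantized decisions.* Xiao and Cao (2026) introduced the replay of neighbour selection that motivates our question. Their bounds take the error law of a given code as input. Tepper, Teofili and Veasey (2026) derive exact error laws and recall estimates for a family of rotated quantizers. Neither work optimizes over all codes.

*Limits for inner products.* Ordentlich and Polyanskiy (2024) found the optimal squared error when both vectors are quantized. We take from them the function $\rho_b$, the eigenvalue argument behind it, and the idea of discarding coordinates at low rates. Balasubramanian, Bhandari and Kasiviswanathan (2026) give the minimax squared error with an unquantized query. Squared error does not determine decision risk, and Theorem 1 supplies that missing step.

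*Greedy selection.* Censor-Hillel, Haramaty and Karnin (2016) showed that a greedy independent set under a uniformly random order changes in $O(1)$ places on average after one update. Lemma 7 proves an analogue in which the order and the graph depend on each other. We also use the differential-equation method (Wormald, 1995), Gaussian rotation paths (Ledoux, 1994), and the two-sample bound on Bayes error (Cover and Hart, 1967).

*Gaussian approximation.* Lemma 5 is a version of the projection theorem of Diaconis and Freedman (1984) for sub-Gaussian directions. Its proof uses the information bound of Xu and Raginsky (2017). Lemma 4 combines Gaussian pinning (El Alaoui and Montanari, 2022) with an energy increment in the style of Frieze and Kannan (1999). The code uses rejection sampling as in Harsha et al. (2010).

## 7 Conclusion

For isotropic embeddings of high dimension, the fragility of neighbour lists is forced on every code. The apparent fragility of edges in a prefix bound comes from the analysis. For $\alpha=1$, a list costs $\frac12\log_2(M\ln M)$ bits per coordinate, while most of its edges cost $\frac12\log_2\ln M+O(1)$.

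*Open directions.* It remains to find how large $D$ must be relative to $M$, to treat anisotropic embeddings, and to determine the limit law under a binding degree cap.

## Appendix A. Proofs for Section 3

We first regularize an arbitrary code and then replace its posterior samples by Gaussian vectors. A *replica* is a conditionally independent sample given an observation. The norm $\|\cdot\|$ is the operator norm.

### A.1 Regularizing a Code

**Lemma 4 (Types).** *Let $g\sim\mathcal N(0,I_D)$, and let $W$ be a function of $g$ with at most $2^{(b+o(1))D}$ values. There are a noisy observation $V$ of $g$ that determines $W$, and a matrix $C=C(V)$ with at most $D^{1/8}$ values, such that $0\preceq C\preceq I$ and $\|C\|_F^2\le\rho_b^2D$. Moreover, for a replica $g'$ of $g$ given $V$,*
$$
\sup_{\|A\|\le1}\mathbb E\,|g^\top Ag'-\operatorname{tr}AC|=o(D).
$$

*Proof.* **Pinning.** Let $V=(W,\sqrt s\,g+N)$, $\mu=\mathbb E[g\mid V]$ and $\Gamma=\operatorname{Cov}(g\mid V)$. We use the standard identity $\frac{d}{ds}\mathbb E\operatorname{tr}\Gamma=-\mathbb E\|\Gamma\|_F^2$ (Payaró and Palomar, 2009). Since $0\le\mathbb E\operatorname{tr}\Gamma\le D$, some $s\le D^{-1/2}$ has $\mathbb E\|\Gamma\|_F^2\le D^{3/2}$. For this $s$, we have $I(g;V\mid W)\le\sqrt D$.

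Write $g^\top Ag'-\mu^\top A\mu=(g-\mu)^\top Ag'+\mu^\top A(g'-\mu)$. For $\|A\|\le1$, its mean absolute value is at most $2(D\,\mathbb E\|\Gamma\|)^{1/2}\le2D^{7/8}$.

**Types.** For a function $\tau$ of $V$ with $k$ values, put $S_\tau=\mathbb E[gg^\top\mid\tau]$ and $P_\tau=\mathbb E[\mu\mu^\top\mid\tau]$. Then $0\preceq P_\tau\preceq S_\tau$. A Gaussian quadratic form of Frobenius norm one has variance at most 2, so a value of $\tau$ with probability $p$ has $\|S_\tau-I\|_F^2\le2/p$. Hence
$$
\mathbb E\|S_\tau-I\|_F^2\le2k,\qquad \mathbb E\|P_\tau\|_F^2\le D+2k. \tag{1}
$$

Start with constant $\tau$, and set $\varepsilon^2=16/\log_2D$. If some $\|A\|\le1$ has $\mathbb E|\mu^\top A\mu-\operatorname{tr}AP_\tau|>\varepsilon D$, append the sign of this difference to $\tau$, obtaining $\tau'$. Then $\mathbb E|\operatorname{tr}A(P_{\tau'}-P_\tau)|>\varepsilon D$. By Cauchy–Schwarz and orthogonality, $\mathbb E\|P_\tau\|_F^2$ increases by more than $\varepsilon^2D$.

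Each step at most doubles $k$. For large $D$, (1) forces the process to stop with $k\le D^{1/8}$. At that point $\sup_A\mathbb E|g^\top Ag'-\operatorname{tr}AP_\tau|=o(D)$.

**Rate.** Put $\bar\Gamma=S_\tau-P_\tau=\mathbb E[\Gamma\mid\tau]$ and $C=(I-\bar\Gamma)_+$. Projection onto the positive semidefinite cone is a contraction, so $\|C-P_\tau\|_F\le\|S_\tau-I\|_F$. By (1), we may replace $P_\tau$ by $C$ above.

For each value $j$ of $\tau$, the Gaussian maximum-entropy bound gives
$$
\tfrac12\ln\det(2\pi e\bar\Gamma)\ge h(g\mid\tau=j)-I(g;W\mid\tau=j)-I(g;V\mid W,\tau=j).
$$
The first term differs from $\frac D2\ln(2\pi e)$ by at most $\ln k+\sqrt D$ in mean. The second is at most $(b+o(1))D\ln2$. The third has mean at most $\sqrt D$.

The eigenvalues of $\bar\Gamma$ above one contribute at most $\operatorname{tr}(S_\tau-I)_+\le\sqrt D\|S_\tau-I\|_F$ to $\ln\det\bar\Gamma$. Therefore
$$
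-\tfrac12\log_2\det(I-C)\le(b+o_P(1))D.
$$
Write the eigenvalues of $C$ as $1-4^{-r_i}$. The $r_i$ average at most $b+o_P(1)$, so concavity gives $\|C\|_F^2\le(\rho_b^2+o_P(1))D$. Multiplying $C$ by a factor $1-o_P(1)$ makes the bound exact. ∎

### A.2 Projections in Sub-Gaussian Directions

Call $\xi$ *$K$-sub-Gaussian* if $\mathbb Ee^{\langle x,\xi\rangle}\le e^{K|x|^2/2}$ for all $x$.

**Lemma 5 (Projections).** *Fix $K$, and let $\xi,\eta\in\mathbb R^D$ be $K$-sub-Gaussian. Let $\Sigma$ be a random matrix coupled with $\eta$, with at most $D^{1/8}$ values and $0\preceq\Sigma\preceq KI$. Suppose that*
$$
\sup_{\|A\|\le1}\mathbb E|\eta^\top A\eta-\operatorname{tr}A\Sigma|=o(D).
$$
*Put $H(x)=\mathbb Ee^{i\langle x,\eta\rangle}-\mathbb Ee^{-x^\top\Sigma x/2}$. Then $\mathbb E|H(\xi/\sqrt D)|\to0$.*

*Proof.* Fix $R$ and $\sigma$, and put $K_1=\sqrt K+KR$. For a function $\omega$ of $\Sigma$, define
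$$
F_\omega(x)=\mathbb E\big[\omega\,(\eta-i\Sigma x)\,e^{i\langle x,\eta\rangle}\big].
$$
Since $\mathbb E\eta\eta^\top\preceq KI$, we have $|F_\omega(x)|\le K_1$ whenever $|\omega|\le1$ and $|x|\le R$.

**Smoothing.** Let $\gamma\sim\mathcal N(0,\sigma^2I/D)$ and $\omega^+=\omega\,e^{\sigma^2\operatorname{tr}\Sigma/2D}$. We claim that, uniformly over such $\omega$ and $x$,
$$
\mathbb E_\gamma|F_{\omega^+}(x+\gamma)-F_\omega(x)|\to0. \tag{2}
$$
Write $e^{i\langle\gamma,\eta\rangle}=e^{-\sigma^2|\eta|^2/2D}(1+r_1)$ and $r_1=i\langle\gamma,\eta\rangle+r_2$. Put $\beta=\omega^+e^{i\langle x,\eta\rangle-\sigma^2|\eta|^2/2D}$. Then $F_{\omega^+}(x+\gamma)$ equals
$$
\mathbb E[\beta(\eta-i\Sigma x)]+i\,\mathbb E[\beta(\eta\eta^\top-\Sigma)]\gamma+\mathbb E[\beta r_2\eta]-i\,\mathbb E[\beta r_1\Sigma](x+\gamma).
$$
Let primes denote an independent copy of $(\eta,\Sigma)$, and put $\psi=\sigma^2\langle\eta,\eta'\rangle/D$. Gaussian integration gives $\mathbb E_\gamma r_1\bar r_1'=e^\psi-1$ and $\mathbb E_\gamma r_2\bar r_2'=e^\psi-1-\psi$. Also $|\beta\beta'|e^{|\psi|}\le e^{K\sigma^2}$, and sub-Gaussianity gives $\mathbb E|\langle\eta,\eta'\rangle|^3=O(D^{3/2})$. We bound the four terms in turn.

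- The first differs from $F_\omega(x)$ by at most $K_1\|\beta-\omega e^{i\langle x,\eta\rangle}\|_{L^2}$. This tends to zero by the hypothesis with $A=I$ and bounded convergence.
- The matrix $Q=\mathbb E[\beta(\eta\eta^\top-\Sigma)]$ has bounded operator norm. Applying the hypothesis to its real and imaginary parts gives $\|Q\|_F^2=o(D)$. The second term has mean square $\sigma^2\|Q\|_F^2/D\to0$.
- The third has mean square $O(\mathbb E|\langle\eta,\eta'\rangle|\psi^2)=O(D^{-1/2})$.
- For each value $\Sigma_0$, the scalar $\mathbb E[\beta r_1;\Sigma=\Sigma_0]$ has mean square $O(\mathbb E|\psi|)=O(D^{-1/2})$. Summing over the values, the fourth term has mean norm $O(D^{1/8-1/4})$.

This proves (2).

**Interpolation.** Let $x=\xi/\sqrt D$ and $\omega_s=e^{-(1-s^2)x^\top\Sigma x/2}$. Differentiating $\mathbb E_{\eta,\Sigma}[\omega_se^{is\langle x,\eta\rangle}]$ in $s$ gives
$$
H(x)=i\int_0^1x^\top F_{\omega_s}(sx)\,ds.
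$$
Fix $s$. Round each value of $\omega_s$ down to a multiple of $1/D$, obtaining $\hat\omega$. The observation $O=(sx+\gamma,\hat\omega)$ satisfies
$$
I(\xi;O)\le\frac{KD}{2\sigma^2}+D^{1/8}\ln(D+1).
$$
Let $f(O)$ be the projection of $F_{\hat\omega^+}(sx+\gamma)$ onto the ball of radius $K_1$. By (2), $f(O)-F_{\omega_s}(sx)\to0$ in mean on the event $|x|\le R$.

Apply the Donsker–Varadhan inequality to the real and imaginary parts of $f$. Since $\xi$ is sub-Gaussian,
$$
\mathbb E|\xi^\top f(O)|\le2K_1\sqrt{2K(I(\xi;O)+\ln2)}.
$$
Together with $\mathbb P(|x|>R)\le K/R^2$, this yields
$$
\limsup_D\mathbb E|H(x)|\le2K/R^2+2KK_1/\sigma.
$$
Let $\sigma\to\infty$, and then $R\to\infty$. ∎

### A.3 The Lower Bound in Theorem 1

Condition on all randomness of the code, so that each $W_i$ is a deterministic function of $X_i=g_i/|g_i|$. Apply Lemma 4 to each vector separately, and give the decoder all the $V_i$. Put
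$$
\varrho_{ij}=\operatorname{tr}(C_iC_j)/D\in[0,\rho_b^2].
$$
It suffices to consider subsequences along which $\varrho$ converges in law.

Fix $k$, and stack $k$ replicas given $V_i$ into $\eta_i=(g_i^1,\dots,g_i^k)$. By Hölder's inequality, $\eta_i$ is $k$-sub-Gaussian. Let $\Sigma_i$ have diagonal blocks $I$ and off-diagonal blocks $C_i$, so that $0\preceq\Sigma_i\preceq kI$. Lemma 4 and Gaussian concentration verify the hypothesis of Lemma 5 in dimension $kD$.

A linear combination of the replicated inner products has the form
$$
D^{-1/2}\sum_{i<j}\langle\eta_i,T_{ij}\eta_j\rangle,\qquad T_{ij}=\operatorname{diag}(t_{ij}^1,\dots,t_{ij}^k)\otimes I_D.
$$
Replace each $\eta_i$ in turn by $\Sigma_i^{1/2}N_i$, with $N_i$ standard Gaussian. At each step, the vector multiplying $\eta_i$ is sub-Gaussian and independent of $(\eta_i,\Sigma_i)$. By Lemma 5, the characteristic function changes by $o(1)$.

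Given the $\Sigma_i$, the result is a centred Gaussian quadratic form of operator norm $O(D^{-1/2})$. It is therefore asymptotically normal, with variance
$$
\sum_{i<j}\Big[\sum_p(t_{ij}^p)^2+\varrho_{ij}\sum_{p\ne p'}t_{ij}^pt_{ij}^{p'}\Big].
$$
Normalizing the $g_i$ changes each entry by $o_P(1)$. Thus $k$ replicas of $Z^D$ converge to $k$ replicas of $Z$ in the experiment that reveals $\varrho$ and the entries $\sqrt{\varrho_{ij}}Z_{ij}+\sqrt{1-\varrho_{ij}}N_{ij}$.

The joint moments of the posterior losses $\mathbb E[\ell(Z^D,o)\mid V]$ are expectations of products of losses over replicas, so they converge. The posterior losses are bounded, so their joint law converges, and so does the mean of their minimum. Finally, since $\varrho_{ij}\le\rho_b^2$, the limiting experiment can be generated from $Y$ by adding noise. Its Bayes risk is at least that of $Y$. ∎

### A.4 The Code in Theorem 1

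Put $r=\max\{b,b_*\}$ and $k=\lfloor Db/r\rfloor$. Fix $\nu>1/(4^r-1)$, let $r_0=\frac12\log_2(1+1/\nu)$, and choose $\varepsilon>0$ with $r_0+3\varepsilon<r$. The seed holds $D$ independent codebooks, each with $\lceil2^{k(r_0+2\varepsilon)}\rceil$ independent $\mathcal N(0,(1+\nu)I_k)$ words.

The encoder picks a codebook at random. Let $p$ be the first $k$ coordinates of $\sqrt DX$, and let $\Lambda$ be the density of $\mathcal N(p,\nu I)$ relative to the law of a word. The encoder scans the words, accepting each with probability
$$
2^{-k(r_0+\varepsilon)}\Lambda\,\mathbf 1\{\Lambda\le2^{k(r_0+\varepsilon)}\}.
$$
It stores the codebook number and the first accepted index. These fit in $bD$ bits for large $D$.

Under $\mathcal N(p,\nu I)$, we have $k^{-1}\log_2\Lambda\to r_0$ in probability. Hence a word is accepted with probability tending to one, and its law is within $o(1)$ of $\mathcal N(p,\nu I)$ in total variation. The $m$ vectors use distinct codebooks with probability tending to one, so their decoded words $\hat p_i$ may be treated as independent noisy copies.

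Set $\widehat Y^D_{ij}=\langle\hat p_i,\hat p_j\rangle/((1+\nu)\sqrt k)$. By the multivariate central limit theorem, the pairs $(Z^D_{ij},\widehat Y^D_{ij})$ converge to independent standard bivariate normals with correlation $\sqrt{b/r}/(1+\nu)$. Letting $\nu$ decrease slowly to $1/(4^r-1)$ makes this correlation $\rho_b$. Every Bayes rule can be approximated by rules that are continuous almost everywhere, which completes the proof. ∎

## Appendix B. Estimates for the Limiting Model

By Theorem 1, it remains to study the recovery of $L(Z)$ from $Y$. Constants may depend on $a$, and $M$ is large.

### B.1 Positions

A candidate of height $z$ has *position* $x=M\bar\Phi(z)/n$. Positions are independent and uniform, with total intensity $n\,dx$. A higher candidate sends it an arc with probability $v=\bar\Phi(z+a)$.

Log-concavity of $\bar\Phi$ gives
$$
nv\le x\ \text{ for }x\le1,\qquad nv\ge x\ \text{ for }x\ge1. \tag{3}
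$$
Mills' ratio gives, uniformly on bounded ranges of $x$,
$$
nv\to x,\qquad \frac{M\varphi(z)}{nz_*}\to x,\qquad \frac{n\varphi(z+a)}{z_*}\to x. \tag{4}
$$
For all $x$, since $z\le z_*+\ln_+(1/x)$,
$$
\frac{\varphi(z)}{\bar\Phi(z)}+\frac{\varphi(z+a)}{v}\le Cz_*\big(1+\ln_+(1/x)\big). \tag{5}
$$

**Lemma 6 (Early blockers).** *Fix $x_0\in(0,\frac12]$. Let $B$ be the set of candidates at positions at most $x_0$ that receive no arc. Then $B\subseteq L$, and $|B|\ge x_0n/8$ except with probability $e^{-cn}$. This remains true if we condition on the three entries of one pair and omit that pair from $B$.*

*Proof.* Outside an event of probability $e^{-cn}$, the number of candidates in this range, apart from the pair, lies between $x_0n/2$ and $n-2$. Given the heights, each receives no arc with probability at least $1/2$, by (3). These events use disjoint entries, so a Chernoff bound applies. ∎

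Take $x_0=\frac12$. When $|B|\ge n/16$, a later candidate is kept with probability at most $e^{-nv/16}$. By (3), for every $K\ge0$,
$$
\mathbb E\,\#\{c\in L:x_c\ge K\}\le Cne^{-cK}+o(1). \tag{6}
$$

### B.2 The Effect of One Tie

Let $\delta=\arccos\rho_b$. Then $\delta\le C2^{-b}$ for all $b$, and $\delta\sim\sqrt2\,2^{-b}$ as $b\to\infty$. With a fresh Gaussian array $N$, put
$$
Z(r)=Y\cos r+N\sin r,\qquad0\le r\le\delta.
$$
The pair $(Y,Z(\delta))$ has the law of $(Y,Z)$.

Along this path, a state changes at a *pruning tie* $w_{sc}=z_c<z_s$ or at an *order tie* $z_s=z_c<w_{sc}$. Almost surely, ties occur one at a time. The position of a tie is the current position of $c$. Its *jump* is the number of candidates whose membership in $L$ changes.

**Lemma 7 (Total jump).** *For $K\ge0$, the expected sum of the jumps at positions at least $K$ is at most $C\delta nz_*(e^{-cK}+o(1))$.*

*Proof.* We first bound the mean jump $J$, conditionally on the three entries of a tied pair. Run the two resolutions of the tie side by side, exposing arcs as candidates are scanned. Take $B$ from Lemma 6 with $x_0=\frac12$. It lies in both lists. Discard the runs if $|B|<n/16$ when the scan passes position $\frac12$. This costs at most $Me^{-cn}$ in $J$.

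The runs first differ at the tied pair, in at most two members, and only if $c$ receives no arc from $B$. That has probability at most $2e^{-nv/16}$, where $v$ is evaluated at the tie.

Suppose the lists currently differ in $\Delta$ members. A later candidate enters exactly one list only if it receives an arc from one of those members and no arc from $B$. These requirements use disjoint entries. Their probability is at most $\Delta\cdot2ve^{-nv/16}$, with $v$ now evaluated at the later candidate. For positions at most $\frac12$, the same bound follows from the first requirement alone.

Given the heights, the mean difference is therefore multiplied by at most $\prod(1+2ve^{-nv/16})$. Averaging over the independent heights bounds this product by
$$
\exp\Big(2\int nv\,e^{-nv/16}\,dx\Big)\le C,
$$
using (3). Hence $J\le Ce^{-nv/16}+Me^{-cn}$.

Next, $Z(r)$ and its derivative are independent standard Gaussian arrays. Let $f$ be a difference of two entries minus a constant, with density $p_f$. The weighted Rice formula (Azaïs and Wschebor, 2009) gives, for any non-negative weight $G$,
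$$
\mathbb E\sum_{r:\,f(Z(r))=0}G(Z(r))=\frac{2\delta}{\sqrt\pi}\,p_f(0)\,\mathbb E[G(Z)\mid f(Z)=0].
$$
Summed over pairs, the tie densities at position $x$ are at most $n^2x\,\varphi(z+a)\,dx$ for pruning ties and $\frac12nM\varphi(z)v\,dx$ for order ties. By (5), both are at most
$$
Cnz_*\,x\,(nv)\big(1+\ln_+(1/x)\big)\,dx.
$$
Multiply by $e^{-nv/16}$ and integrate over $x\ge K$, using (3). The discarded runs contribute $O(\delta M^3e^{-cn})$, which is negligible because $n\ge\sqrt M$. ∎

## Appendix C. Proof of Theorem 2

We show that the posterior of the list is governed by a Poisson number of independent two-way choices.

Here $\delta nz_*\to\theta:=\sqrt2\,2^{-\zeta}$. With probability tending to one, all entries of $Y$ and $N$ are at most $3z_*$ in absolute value. On that event, $Z(r)-Y=rN+O(\delta^2z_*)$ entrywise, and each entry moves by $O(1/n)$.

Fix $K,R\ge1$. Unless stated otherwise, heights and positions now refer to $Y$, and constants may depend on $K$ and $R$. Let $T$ be the set of candidates at positions at most $K$.

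The *gap* $g$ of a pair is the difference between the two smallest of its three numbers, divided by $\delta$. A pair in $T$ is *close* if $g\le R$. Let $H$ be the graph on $T$ with the arcs of close pairs deleted, and let $L_0$ be its list. A close pair is *active* if both endpoints lie in $L_0$.

### C.1 Close Pairs Are Isolated

By (4), the close pairs have the following limiting intensities, where $x$ is the lower endpoint's position and $x'$ the upper's:
$$
\begin{aligned}
\text{pruning type:}&\quad n^2dx'\,dx\cdot2\varphi(z+a)\,\delta\,dg\ \to\ 2\theta x\,dx'\,dx\,dg\qquad(x'<x),\\
\text{order type:}&\quad n\,dx\cdot M\varphi(z)\,\delta\,dg\cdot v\ \to\ \theta x^2\,dx\,dg .
\end{aligned}\tag{7}
$$
The exact intensities are bounded by a constant depending on $K$ but not on $R$, even for $g=O(z_*)$. In particular, the expected number of close pairs is $O(1)$. We need three events.

**(i)** *Close pairs are disjoint. In each, the third number exceeds the other two by at least $n^{-1/2}$. No directed path in $H$ joins two endpoints of close pairs.*

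Condition on the entries of one or two disjoint close pairs. The other entries remain independent. By (4), a given endpoint lies in another close pair with probability $O(1/n)$. Pairs whose third number is too near have total intensity $O(z_*n^{-1/2})$.

Given the heights, each remaining arc in $T$ has probability at most $C/n$, and paths run downward. The expected number of paths between two given vertices is thus at most $(C/n)\,\mathbb E(1+C/n)^{|T|}=O(1/n)$. So (i) holds with probability tending to one.

**(ii)** *At no time does an arc enter $T$ from outside.*

Such an arc needs both heights to be within $O(1/n)$ of the boundary of $T$, and $w_{sc}$ to be at least the boundary height minus $O(1/n)$. The expected number of these pairs is $O(z_*^2/n)\to0$.

**(iii)** *No pair in $T$ with $g>R$ ever changes state.*

A change requires $g=O(z_*)$ and one of the pair's three noise entries to exceed $g/4$ in absolute value. The failure probability is at most
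$$
\varepsilon_K(R)+o(1),\qquad\varepsilon_K(R)=C_K\int_R^\infty\bar\Phi(g/4)\,dg .
$$

On these three events, the ancestors in $H$ of an endpoint include no other endpoint. They keep their $L_0$ status along the whole path. An endpoint outside $L_0$ is therefore never selected. An endpoint in $L_0$ is selected unless its partner also lies in $L_0$ and sends it an arc. The endpoints' memberships determine the rest of the list in $T$ through $H$. Consequently,
$$
L(Z(r))\cap T\ \text{ determines, and is determined by, the states of the active pairs.} \tag{8}
$$

### C.2 Active Pairs Are Poisson

Condition on the entries of any fixed number of disjoint close pairs, and scan $H$ downward. Suppose $k$ candidates have been kept when the scan reaches position $x$.

With probability tending to one, only $o(n)$ candidates lie within $R\delta$ of any given height in $T$. Each other kept candidate, apart from a conditioned partner, independently sends an arc of $H$ with probability $(x+o(1))/n$. The current candidate is thus kept with conditional probability $e^{-xk/n}+o(1)$.

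Ranks equal $nx+o_P(n)$ uniformly on $T$. The difference between $k$ and the sum of these conditional probabilities is a martingale of variance $O(n)$. Doob's and Gronwall's inequalities give $k/n\to y(x)$, uniformly on $[0,K]$ in probability. The same argument without deleted arcs, combined with (6), proves $\mathbb E|L|/n\to y(\infty)$.

Each conditioned endpoint is kept with probability $y'(x)+o_P(1)$, given the past. So all of them lie in $L_0$ with probability tending to the product of their values of $y'$. Tuples of close pairs that share an endpoint contribute $O(1/n)$ to factorial moments, by the estimate used for (i).

Integrating against (7), all factorial moment measures of the gaps of active pairs converge to those of a Poisson process on $[0,R]$. Its intensity is the constant
$$
\lambda_K=\theta\int_0^K\big(2xyy'+x^2y'^2\big)\,dx .
$$

### C.3 No Decoder Beats Ordinary Selection

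Given $Y$, and on event (i), the final states of the close pairs depend on disjoint noise entries. A pair with gap $g$ keeps its state with probability $\Phi(g/\sqrt2)+o(1)$, and no other state is more likely by more than $o(1)$.

By (8), a correct list must specify every active state correctly. Any decoder therefore succeeds with probability at most
$$
\mathbb E\prod_{\text{active}}\Phi(g/\sqrt2)+\varepsilon_K(R)+o(1)
=\exp\Big(-\lambda_K\int_0^R\bar\Phi(g/\sqrt2)\,dg\Big)+\varepsilon_K(R)+o(1).
$$

Conversely, the output $L(Y)$ is correct if no tie along the path has a positive jump. By Lemma 7, this fails at positions above $K/2$ with probability at most $Ce^{-cK}+o(1)$, where $C$ and $c$ do not depend on $K$ or $R$.

A tie at a position below $K/2$ involves a pair in $T$. A positive jump changes the membership of one of its endpoints, so by (8) the pair is active. The difference of that pair's two smallest numbers has derivative equal to a difference of two noise entries plus $O(\delta z_*)$. With probability $1-o(1)$ it is monotone, and then a tie occurs only if the final state differs.

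Hence $L(Y)$ succeeds with probability at least the same exponential, minus $\varepsilon_K(R)+Ce^{-cK}+o(1)$. Let $M$, then $R$, then $K$ tend to infinity. Since $\int_0^\infty\bar\Phi(g/\sqrt2)\,dg=1/\sqrt\pi$, both bounds tend to
$$
\exp(-\lambda_\infty/\sqrt\pi)=\exp(-\kappa2^{-\zeta}).\qquad∎
$$

## Appendix D. Proof of Theorem 3

The upper bound adds jumps along the path, and the lower bounds compare two posterior samples.

**Upper bound in (a).** Lemma 7 with $K=0$ gives $\mathbb E|L(Y)\triangle L(Z)|\le C2^{-b}nz_*$. By (6), this quantity is also at most $2\,\mathbb E|L|\le Cn$.

**One uncertain action.** Reveal all heights to the decoder. Two replicas $Z_{sc},Z'_{sc}$ of an entry given $Y$ satisfy
$$
Z'_{sc}=\rho_b^2Z_{sc}+\sqrt{1-\rho_b^4}\,N',
$$
with $N'$ an independent standard normal. Since $1-4^{-b}$ is a concave majorant of its square, $\rho_b^2\le1-4^{-b}$. Hence $\sqrt{1-\rho_b^4}\ge2^{-b}$.

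Take $x_0=\epsilon/4$ and a candidate at a position in $(x_0,2x_0]$. Put $h=z+a$. If $h\le Z_{sc}\le h+2^{-b}$ and $N'<-1$, then $Z'_{sc}<h$. Also $\bar\Phi(h+u)\le e^{-hu}\bar\Phi(h)$ for $u\ge0$. By symmetry between the replicas,
$$
p:=\mathbb P(Z_{sc}<h\le Z'_{sc})\ge\Phi(-1)\,v\,(1-e^{-h2^{-b}})\ge cvq.
$$

Suppose the candidate faces the same $k$ kept neighbours in both replicas, with $x_0n/8\le k\le\epsilon n$. It is kept in the first and pruned in the second with probability
$$
(1-v)^k-(1-v-p)^k\ge kp(1-2v)^{k-1}\ge cq, \tag{9}
$$
because $p\le v$ and $v$ has order $1/n$.

Except with probability $e^{-cn}$, there are at least $x_0n/2$ candidates in this range, at most $\epsilon n$ candidates up to its end, and at least $x_0n/8$ kept candidates before it. The last statement is Lemma 6.

**Lower bound in (a).** To decide whether $c\in L$, reveal also every entry that does not involve $c$. This determines the list above $c$. If $\pi_c$ is the posterior probability that $c\in L$, the error probability is at least $\mathbb E\,\pi_c(1-\pi_c)$. That is the probability that one replica keeps $c$ and the other prunes it. Summing (9) over the candidates gives $cnq$.

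**Part (b).** Theorem 1 applies when the decoder's output is a table with one guess for each candidate order. In the limiting model, revealing the heights gives at least as much information as revealing the order.

Let $\pi$ be the posterior law of the first $\lceil\epsilon n\rceil$ actions. The success probability is at most
$$
\mathbb E\max\pi\le\Big(\mathbb E\sum\pi^2\Big)^{1/2},
$$
the square root of the probability that two replicas agree on all these actions.

Scan the two replicas together. While they agree, each new candidate uses fresh entries. By (9), each of at least $x_0n/2$ steps then ends the agreement with conditional probability at least $cq$. The replicas agree with probability at most
$$
e^{-cn}+(1-e^{-cn})\,e^{-cnq}.
$$
Since $q\le1$, this is at most $e^{-c'nq}$ for some $c'>0$. Taking the square root proves (b). ∎

## References

- J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
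- K. Balasubramanian, S. Bhandari and S. P. Kasiviswanathan. Query-dependent reading for quantized inner-product estimation: a minimax separation. arXiv:2610.24890, 2026.
- K. Censor-Hillel, E. Haramaty and Z. Karnin. Optimal dynamic distributed MIS. *PODC*, 2016.
- T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.
- P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
- A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
- M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*, 1994.
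- Y. Malkov and D. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. *IEEE TPAMI*, 2020.
- O. Ordentlich and Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.
- M. Payaró and D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.
- S. J. Subramanya et al. DiskANN: fast accurate billion-point nearest neighbor search on a single node. *NeurIPS*, 2019.
- M. Tepper, T. Teofili and T. Veasey. Configuring project-then-quantize embedding compression: an exact distortion-rate law and recall prediction. arXiv:2612.17664, 2026.
- N. Wormald. Differential equations for random processes and random graphs. *Ann. Appl. Probab.*, 1995.
- W. Xiao and X. Cao. When does low-bit quantization preserve the decisions of vector search? arXiv:2609.09854, 2026.
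- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
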